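\documentclass[letterpaper]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Geom}{\mathrm{Geom}}

\title{Time-Critical Influence under Long Deadlines:\\ Leading Digits on Bounded Treewidth and Hardness of Exact Arithmetic on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the time-delayed diffusion models of Chen, Lu, and Zhang, influence crosses an edge only at a random meeting or login, and it counts only if it arrives by a deadline $\tau$.
Their dynamic program for in-arborescences takes time polynomial in $\tau$, which is exponential in the length of the input.
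In this paper, we ask how many \emph{significant digits} of an activation probability can be computed in time polynomial in $\log\tau$, given that this probability may be doubly exponentially small.
We show that polynomially many can, on all graphs of bounded treewidth.
For an instance of length $L$ and treewidth $w$ whose meeting or login probabilities are below $1$, a deterministic algorithm achieves relative error $2^{-b}$ in time $(L+b+\log\tau)^{O(w)}$, in both the Independent Cascade and the Linear Threshold variants.
For the influence spread, it achieves additive error $2^{-b}$ with no restriction on the probabilities.
In contrast, we show that an exact algorithm for the Independent Cascade variant that uses $\poly(n,\log\tau)$ unit-cost operations, even on $n$-node in-arborescences of depth two, would yield a polynomial-time unit-cost algorithm for every \#P function.
If it used no divisions, the polynomial hierarchy would collapse.
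\end{abstract}

\section{Introduction}\label{sec:intro}

A viral marketing campaign starts from a few seed users and relies on their friends to pass a product on.
Kempe, Kleinberg, and Tardos~\cite{KKT} studied how to choose the seeds under the \emph{Independent Cascade} (IC) and \emph{Linear Threshold} (LT) models.
Chen, Lu, and Zhang~\cite{CLZ} added time to these models.
In their IC-M and LT-M models, influence waits for a random meeting between two users, and in their IC-L and LT-L models it waits for the receiver to log in.
The objective $\sigma_\tau(S)$ is the expected number of users that the seed set $S$ activates by a deadline $\tau$.

Their dynamic programs compute the probability $ap(v,t)$ that user $v$ is activated exactly at step $t$, and they visit every step up to the deadline.
This is affordable when $\tau$ is small, but the step has to be short enough to resolve the fastest interaction in the network.
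For example, suppose that some pairs of users exchange messages every few seconds, while others are in touch twice a month.
With one-second steps, a month-long campaign has $\tau>2\cdot10^6$.
For chains with equal or pairwise distinct meeting probabilities, Chen et al.\ found closed formulas that take $\poly(\log\tau)$ arithmetic operations.
They left open whether the same is possible for general in-arborescences.

Counting operations hides the size of the numbers.
Already across a single edge, $ap(v,t)=p\,m(1-m)^{t-1}$ typically has $\Theta(t)$ digits and begins with $\Theta(t)$ zeros.
We therefore ask a different question: \emph{can the exponent and the first $b$ significant digits of $ap(v,t)$ be computed in time polynomial in $b$ and $\log t$?}
Direct simulation cannot see such small probabilities.
Expanding $ap(v,t)$ into exponentials in $t$, as one does for chains, gives exponentially many terms even at depth two.

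We show that the answer is yes on every class of graphs of bounded treewidth, directed cycles included, and in all four models, provided that the meeting or login probabilities are below $1$ (Theorem~\ref{thm:main}).
The algorithm also handles the probability of missing the deadline, and the likelihood of any partial observation of who is active at the deadline.
Its output resembles the chain formula: it is a sum of polynomially many exponentials that has relative error $2^{-b}$ at all steps $2n<t\le\tau$ at once, where $n$ is the number of nodes.
For arbitrary probabilities, we obtain $\sigma_\tau(S)$ to additive error $2^{-b}$ (Corollary~\ref{cor:spread}).
The latter task is \#P-hard on every minor-closed class of unbounded treewidth (Theorem~\ref{thm:limits}).

We also address the exact problem of Chen et al.
For IC-M on in-arborescences of depth two, computing $\sigma_\tau(S)$ modulo a given prime is \#P-hard under randomized reductions.
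Moreover, an exact algorithm with $\poly(n,\log\tau)$ unit-cost operations would compute all of \#P at polynomial unit cost (Theorem~\ref{thm:hard}).
Thus their problem has a positive answer for any polynomial number of digits and a conditional negative answer for the exact value.

\subsection{Related Work}\label{sec:related}

Computing influence exactly is \#P-hard in general graphs, even without a deadline~\cite{CWW}.
Without a deadline, an IC activation probability is a two-terminal reliability.
Feng, Fu, and Guo~\cite{FFG} recently gave a randomized approximation scheme for it on all graphs, and they showed that the complementary probability is \#BIS-hard to approximate.
The running time of their scheme is polynomial in $1/\varepsilon$, whereas we seek time polynomial in $\log(1/\varepsilon)$.

The closest work concerns random path lengths.
Akrida et al.~\cite{Akrida} study memoryless stochastic temporal graphs, which amount to IC-M with all influence probabilities equal to $1$.
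They give an FPTAS for the expected arrival time on series-parallel graphs.
Corollary~\ref{cor:mean} extends this to bounded treewidth and makes the dependence on the error polylogarithmic.
Ando~\cite{Ando19} computes the distribution of the longest path exactly in acyclic graphs of bounded treewidth when all edge lengths are exponential with the \emph{same} rate; see~\cite{Ando26} for other identically distributed lengths.
Our difficulty comes from having many different rates.
Amarilli, Monet, and Sagar~\cite{AMS} study path-length queries with binary length bounds in probabilistic graphs of bounded treewidth.

We use several known ideas.
Writing a cascade as a graphical model on activation times is standard~\cite{Altarelli}, as is variable elimination~\cite{Dechter}.
Interpolating exponentials on dyadic scales goes back at least to Rokhlin~\cite{Rokhlin}, and short exponential sums and their recompression after each operation are developed in~\cite{BMo,BMz}.
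Our contribution on the algorithmic side is to carry such a compression through variable elimination with a \emph{relative} error guarantee.
The hardness proof uses a root-of-unity filter in the spirit of Plaisted~\cite{Plaisted}, and generic points obtained by repeated squaring as in~\cite{BCSS}.

\section{Activation Probabilities in Time-Delayed Models}\label{sec:model}
\subsection{Model and Problem Definition}

We take the live-edge forms of the four models, as given in~\cite{CLZ}, as their definitions.
Let $G=(V,E)$ be a directed graph with $n$ nodes, and let $S\subseteq V$ be the seed set.
In the IC variants, each edge $(u,v)$ is \emph{live} independently with probability $p(u,v)$.
In the LT variants, each node independently selects at most one incoming edge to be live, with the edge weights as probabilities.
We write $T_v$ for the step at which $v$ is activated, possibly $\infty$.
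We write $\Geom(m)$ for the number of trials up to and including the first success of a coin of bias $m$, with $\Geom(0)=\infty$.

In IC-M and LT-M, seeds are active at step $0$.
A live edge $(u,v)$ has an independent delay $\Geom(m(u,v))$, where $m(u,v)$ is its meeting probability.
Then $T_v$ is the least total delay of a live path from $S$ to $v$.

In IC-L and LT-L, node $v$ logs in at each step $0,1,2,\dots$ independently with probability $\ell_v$.
A seed is activated at its first login.
Any other node is activated at its first login strictly after some in-neighbor with a live edge to it has been activated.

In all models, $ap(v,t)=\Pr[T_v=t]$ and $\sigma_\tau(S)=\sum_v\Pr[T_v\le\tau]$.
More generally, a \emph{snapshot condition} specifies, for each node $v$, which of the three cases $T_v<t$, $T_v=t$, and $T_v>t$ are allowed.
We let $\ev_t$ be the event that every node is in an allowed case.
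The events $T_v=t$, $T_v\le t$, and $T_v>t$ are examples.

Probabilities are rational, and $L$ is the bit length of the instance without the deadline.
The deadline $\tau\ge2$ is written in binary.
We let $w\ge1$ bound the treewidth of the undirected graph underlying $G$.
Small numbers are output in floating point, as $a\cdot2^{-e}$ with integers $a$ and $e$ in binary.

\subsection{A Nonnegative Product Formula}

We first bring the four models into a common form.
It is important that this form involves no subtraction.

\begin{definition}[Geometric Sum]\label{def:sum}
A geometric sum has a set $W$ of variables, each with at most $A$ possible labels, two terminals $\alpha$ and $\omega$ with one label each, and a list of factors.
A factor is attached to an ordered pair $(u,v)$ of distinct elements of $W\cup\{\alpha,\omega\}$ and has a rational base $x\in(0,1]$.
Given labels and integer times $t_u,t_v$, with $d=t_v-t_u$, its value is
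\begin{equation}\label{eq:factor}
c_-\ \text{ if } d<0,\qquad c_0\ \text{ if } d=0,\qquad c_1+c_2x^d\ \text{ if } d>0,
\end{equation}
where $c_-,c_0,c_1,c_2$ are nonnegative rationals that depend on the labels of $u$ and $v$.
For $t\ge1$, the value $Z(t)$ is the sum of the product of all factors, over all labelings and all times $t_v\in\{0,\dots,t\}$ for $v\in W$, with $t_\alpha=0$ and $t_\omega=t$.
The graph of the sum has node set $W$ and joins two variables if they share a factor.
\end{definition}

\begin{lemma}\label{lem:product}
Consider any of the four models, with all meeting or login probabilities below $1$, and any snapshot condition.
In polynomial time one can construct a geometric sum with $|W|\le2n$, whose graph has treewidth at most $2w+1$, such that $Z(t)=\Pr[\ev_t]$ for all $t\ge1$.
\end{lemma}

\begin{proof}
We first express $T_v$ as a distance from $\alpha$ under random delays $D(u,v)$, where an edge that is not live has infinite delay.
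Delete all edges entering seeds.
In the meeting models, add an edge $(\alpha,s)$ of delay $0$ for each seed $s$.

In the login models, give $(\alpha,s)$ the delay $\Geom(\ell_s)-1$ instead.
For each non-seed $v$, add a node $v^-$ and redirect the edges entering $v$ to $v^-$, with delay $0$ when live.
Then add an edge $(v^-,v)$ of delay $\Geom(\ell_v)$.
This preserves the law of the process, because the logins of $v$ up to step $T_{v^-}$ have no effect and the later ones are fresh coins.

Let $W$ consist of all nodes other than $\alpha$.
Adding $v^-$ to every bag that contains $v$ gives the treewidth bound.
Note that every directed cycle has positive total delay.
In the LT variants, the \emph{type} of a node is its selection of a live edge, and all other nodes have a single type.
Types are independent.
Given the types, the delays are independent, and the law of $D(u,v)$ depends only on the type of $v$.

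Fix $t$ and an order on the in-neighbors of each node.
The \emph{record} of an outcome gives each $v\in W$ the time $t_v=\min(T_v,t)$ and a label.
The label consists of the type of $v$ and, if $T_v>t$, the mark \emph{late}.
If $T_v\le t$, it contains instead the \emph{activator} of $v$, which is the first in-neighbor $u$ with $T_u+D(u,v)=T_v$.
The node $\alpha$ is not late.
We claim that given labels and times form the record of an outcome if and only if the types agree and the following hold.
\begin{itemize}
\item If $v$ is late, then $t_v=t$, and $D(u,v)>t_v-t_u$ for every in-neighbor $u$ that is not late.
\item If $v$ has activator $u^*$, then $u^*$ is not late and $D(u^*,v)=t_v-t_{u^*}$.
For every other in-neighbor $u$ that is not late, $D(u,v)\ge t_v-t_u$, with strict inequality if $u$ precedes $u^*$.
\end{itemize}
These conditions are clearly necessary, so suppose that they hold.
Following activators backward from a node $v$ that is not late cannot enter a cycle, since that cycle would have total delay $0$.
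We therefore reach $\alpha$, and $T_v\le t_v$.
Conversely, by induction along a path from $\alpha$ of total delay $d\le t$, its last node $v$ is not late and has $t_v\le d$.
Hence $T_v>t$ for late nodes and $T_v=t_v$ for the others.
The second condition now shows that the activators are correct, which proves the claim.

Attach to $(v,\omega)$ a factor equal to the probability of the type of $v$ if the label and time of $v$ are permitted, and to $0$ otherwise.
Here ``permitted'' means that they satisfy the snapshot condition and that $t_v=t$ if $v$ is late.
This depends only on the label and the sign of $t-t_v$.
Attach to each edge $(u,v)$ the probability of the condition imposed on it above.
Depending on the labels, this is $0$, $1$, $\Pr[D>d]$, $\Pr[D\ge d]$, or $\Pr[D=d]$, where $d=t_v-t_u$.

Each of these is constant for $d<0$.
If the edge is live with probability $p$ and has delay $\Geom(m)$, put $x=1-m>0$.
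For $d>0$ the last three values are
\[
1-p+px^d,\qquad 1-p+(p/x)x^d,\qquad (pm/x)x^d .
\]
For the delay $\Geom(m)-1$, the coefficients of $x^d$ are multiplied by $x$.
For the delay $0$, only the sign of $d$ matters.
Thus all factors have the form~\eqref{eq:factor}, and $Z(t)$ adds up the probabilities of the records that belong to $\ev_t$.
\end{proof}

\section{Hardness of Exact Computation in Arborescences}\label{sec:hard}

The chain formulas of~\cite{CLZ} are fast in the sense that $(1-m)^\tau$ takes $O(\log\tau)$ multiplications.
To formalize this, a \emph{unit-cost algorithm} is a deterministic algorithm that also has real registers and the constants $0$ and $1$.
It performs each of $+,-,\times,\div$ and each sign test in one step.
It receives the probabilities in registers, as arbitrary reals in $[0,1]$, and it receives the graph, the seeds, and $\tau$ in binary.

\begin{theorem}\label{thm:hard}
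Consider the IC-M model on in-arborescences of depth two.
\begin{itemize}
\item[(a)] Computing $\sigma_\tau(S)$ modulo a given prime that divides no denominator of the input is \#P-hard under randomized polynomial-time reductions.
\item[(b)] If a unit-cost algorithm without divisions computes $\sigma_\tau(S)$ exactly in $\poly(n,\log\tau)$ steps, then $\#\mathrm{P}\subseteq\mathrm{FP}/\mathrm{poly}$, and the polynomial hierarchy collapses.
\item[(c)] If any unit-cost algorithm computes $\sigma_\tau(S)$ exactly in $\poly(n,\log\tau)$ steps, then every \#P function has a polynomial-time unit-cost algorithm.
\end{itemize}
\end{theorem}

We reduce from counting the solutions of Subset Sum, which is \#P-hard~\cite{Simon}.
Given positive integers $a_1,\dots,a_r$ and $c$, let $C$ be the number of sets $I$ with $\sum_{i\in I}a_i=c$, and put $H=c+\sum_ia_i$.

Take seeds $s_1,\dots,s_r$ and two more nodes $u$ and $z$.
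The edge $(s_i,u)$ has influence probability $1/2$ and meeting probability $1-x_i$.
The edge $(u,z)$ has influence probability $1$ and meeting probability $1-y$.
Then $Q(t):=\Pr[T_u>t]=2^{-r}\prod_i(1+x_i^t)$.
Conditioning on the delay of $(u,z)$ shows that $\sigma_\tau(S)$ equals the polynomial
\begin{equation}\label{eq:phi}
\Phi(x_1,\dots,x_r,y)=r+2-Q(\tau)-y^\tau-(1-y)\sum_{t=0}^{\tau-1}y^{\tau-1-t}Q(t).
\end{equation}
Let $\Psi(\xi)=\Phi(\xi^{a_1},\dots,\xi^{a_r},\xi^c)$.

\begin{lemma}\label{lem:filter}
In a field of characteristic other than $2$, let $\zeta$ have multiplicative order greater than $H$ and satisfy $\zeta^\tau=1$.
Then $\Psi(\zeta)=r-2^{-r}\tau(\zeta^{-c}-1)\,C$.
\end{lemma}

\begin{proof}
At this point $Q(\tau)=y^\tau=1$, and the last term of~\eqref{eq:phi}, without its sign, equals
\[
(\zeta^{-c}-1)\,2^{-r}\sum_{I}\sum_{t=0}^{\tau-1}\zeta^{\,t(\sum_{i\in I}a_i-c)} .
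\]
The inner sum is $\tau$ if $I$ is a solution.
Otherwise it is a geometric series whose ratio is a $\tau$-th root of unity other than $1$, so it vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(a) Sample a prime $q>2^r+8H^2$ with $O(r+\log H)$ bits, let $\tau=q-1$, and choose $\zeta\in\mathbb{F}_q^*$ uniformly.
At most $H^2$ elements have order at most $H$, so Lemma~\ref{lem:filter} applies with probability at least $7/8$.
Set $x_i=(\zeta^{a_i}\bmod q)/(q+1)$ and $y=(\zeta^c\bmod q)/(q+1)$.
These rationals lie in $(0,1)$, and $\sigma_\tau(S)\equiv\Psi(\zeta)\pmod q$.
Since $\tau(\zeta^{-c}-1)$ is invertible modulo $q$ and $C<q$, the residue determines $C$.

(b) Given $r$ and the input length, fix a prime $q$ as in (a) that is large enough for all such inputs, a generator $\zeta$ of $\mathbb{F}_q^*$, and $\tau=q-1$.
Run the algorithm on algebraically independent $x_1,\dots,x_r,y\in(0,1)$.
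The arithmetic operations it performs form a straight-line program for a polynomial over $\mathbb{Z}[1/2]$.
This polynomial agrees with $\Phi$ at an algebraically independent point, so it is $\Phi$.
With the program, $q$, and $\zeta$ as advice, we evaluate $\Psi(\zeta)$ in $\mathbb{F}_q$ and recover $C$.
In particular $\mathrm{NP}\subseteq\mathrm{P}/\mathrm{poly}$, which collapses the hierarchy~\cite{KL}.

(c) A program with divisions may divide by zero at $\zeta$.
In Appendix~\ref{sec:division} we evaluate it instead at a nearby complex number.
\end{proof}

The product in $Q(t)$ is what causes the hardness.
For LT-M on acyclic graphs, the recursion of~\cite{CLZ} is linear, with one state variable per edge, and so matrix powering evaluates it exactly in $\poly(n)\log\tau$ operations without divisions.

\section{Computing Leading Digits in Graphs of Bounded Treewidth}\label{sec:algo}

\begin{theorem}\label{thm:main}
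Consider an instance of IC-M, LT-M, IC-L, or LT-L with all meeting or login probabilities below $1$, a snapshot condition, and an integer $b\ge1$.
A deterministic algorithm computes $\Pr[\ev_\tau]$ in floating point, with relative error at most $2^{-b}$, in $(L+b+\log\tau)^{O(w)}$ bit operations.
Within the same time, it finds rationals $\gamma_j,\lambda_j$ such that
\begin{equation}\label{eq:closed}
\Big|\Pr[\ev_t]-\sum_{j=1}^M\gamma_j\lambda_j^t\Big|\le2^{-b}\Pr[\ev_t]\qquad\text{for all integers }2n<t\le\tau .
\end{equation}
Here $M\le\poly(L,b,\log\tau)$, for a polynomial that does not depend on $w$.
\end{theorem}

To prove the theorem, we run variable elimination on the geometric sum of Lemma~\ref{lem:product} and store each table as a sum of exponentials in the gaps between consecutive times.
Section~\ref{sec:envelope} finds the dominant exponential in each gap.
Dividing it out turns relative error into additive error.
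Section~\ref{sec:round} rounds the remaining bases to a small fixed set, and Section~\ref{sec:full} combines the two steps.

\subsection{Tables and Their Dominant Bases}\label{sec:envelope}

A \emph{table} with \emph{scope} $X\subseteq W$ is a function of $t$ and of the labels and times of the variables in $X$.
Every factor is a table.
We use three operations: \emph{extend} a scope by a variable on which the table does not depend, \emph{multiply} two tables with the same scope, and \emph{sum out} the label and time of a variable.

An elimination order of width at most $2w+1$ can be found in time $n^{O(w)}$~\cite{ACP}.
To eliminate $v$, we extend all current tables that contain $v$ to a common scope, multiply them, and sum out $v$.
At the end we multiply the remaining tables.
This expresses $Z$ as an \emph{expression tree} with $N=\poly(L)$ nodes.
Each factor occurs at one leaf, and each variable is summed out once, above all tables that contain it.
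Let $R\le2w+3$ be one more than the largest scope size.
Let $B$ bound the bit length of every constant in the factors, so that the nonzero constants lie in $[2^{-B},2^B]$.

A \emph{pattern} $P$ for a scope $X$ is a labeling of $X$ together with a weak order on $X\cup\{\alpha,\omega\}$ that has at least two classes, with $\alpha$ in the first and $\omega$ in the last.
If there are $r+1$ classes, then $r\le R$, and times that follow the pattern are described by the \emph{gaps} $g_1,\dots,g_r\ge1$ between consecutive classes.
We write $F_y(P;g)$ for the table at node $y$ of the expression tree.
Throughout, $g$ ranges over positive integer vectors with $\sum_ig_i\le\tau$.

In these coordinates, an extension either leaves the function unchanged or substitutes $g'+g''$ for one gap.
Summing out $v$ adds the contributions of the patterns $P'$ that restrict to $P$.
There are at most $A(2r+1)\le2AR$ of them.
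If $v$ shares its class in $P'$, the contribution is the child's function itself.
If $v$ is alone in its class, it splits a gap $g_i$, and the contribution is the \emph{convolution} that sums the child's function over $g'+g''=g_i$ with $g',g''\ge1$.

For each pair $(y,P)$, we now either declare it \emph{void} or assign a \emph{dominant base} $\Lambda_i\in(0,1]$ to each gap $i$.
\begin{itemize}
\item At a leaf, the factor restricted to $P$ is a sum of at most two terms $c\prod_i\lambda_i^{g_i}$ with $c>0$ and $\lambda_i\in\{x,1\}$.
The pair is void if there is no such term.
Otherwise $\Lambda_i$ is the largest $\lambda_i$ among them.
\item At an extension, the pair is void if the restricted pattern is void in the child.
Otherwise each gap inherits the dominant base of the child's gap that contains it.
\item At a multiplication, the pair is void if $P$ is void in either child.
Otherwise the dominant bases of the children are multiplied, gap by gap.
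\item At a summation, the pair is void if all patterns $P'$ that restrict to $P$ are void in the child.
Otherwise $\Lambda_i$ is the largest dominant base of a gap that lies in gap $i$, over all non-void such $P'$.
\end{itemize}
By induction, $F_y(P;\cdot)=0$ for a void pair.
The root has one pattern and one gap.
If it is void, then $Z=0$ and we are done.
Otherwise let $\Lambda$ be its dominant base.

The maxima for different gaps may come from incompatible terms, so an intermediate table can be far smaller than $\prod_i\Lambda_i^{g_i}$.
The next lemma shows that this does not happen at the root.

\begin{lemma}\label{lem:lower}
For all $t>|W|$, we have $Z(t)\ge2^{-NB(|W|+1)}\Lambda^t$.
\end{lemma}

\begin{proof}
Let $(y,P)$ be non-void with scope $X$, let $Y$ be the set of variables summed out in the subtree of $y$, and let $i$ be a gap.
A \emph{witness} consists of three things:
\begin{itemize}
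\item labels for $Y$;
\item a weak order on $X\cup Y\cup\{\alpha,\omega,*\}$ that extends $P$, has $\alpha$ in the first class and $\omega$ in the last, and has a new element $*$ alone in a class inside gap $i$;
\item for each factor in the subtree, one nonzero term among $c_-$, $c_0$, $c_1$, and $c_2x^d$ that applies to these labels and this order.
\end{itemize}
We say that a chosen term $c_2x^d$ on $(u,v)$ \emph{spans} $*$ if $u<*<v$.
We claim that there is a witness in which the bases of the spanning terms have product $\Lambda_i$.

At a leaf, choose a term that attains the maximum.
At an extension, insert the new variable into the child's witness as $P$ prescribes.
If it splits the gap that contains $*$, place it on the side of $*$ that leaves $*$ in gap $i$.
At a summation, use the witness for the child's pattern and gap that attain the maximum.
At a multiplication, the two children have disjoint sets of factors and of summed-out variables.
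Their witnesses for gap $i$ induce the same weak order on the common part $X\cup\{\alpha,\omega,*\}$, so the two orders have a common extension.
The products of the spanning bases then multiply, as do the dominant bases.
This proves the claim.

Take such a witness at the root.
Give the classes before $*$ the times $0,1,2,\dots$, and give the classes after $*$ the times $\dots,t-1,t$.
There are at most $|W|+2\le t+1$ of these classes, so the times respect the order.
A spanning term is now at least $2^{-B}x^t$.
Any other chosen term is either a constant or has $d\le|W|$, so it is at least $2^{-B(|W|+1)}$.
Since all terms in $Z(t)$ are nonnegative, the product of the chosen terms is a lower bound on $Z(t)$.
\end{proof}

\subsection{Rounding the Bases}\label{sec:round}

A convolution of two exponentials with different bases creates no new base:
\begin{equation}\label{eq:conv}
\sum_{\substack{g'+g''=g\\ g',g''\ge1}}\mu^{g'}\nu^{g''}=\frac{\nu\mu^g-\mu\nu^g}{\mu-\nu}\qquad(g\ge1,\ \mu\ne\nu).
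\end{equation}
This is essentially the two-edge case of the chain formula in~\cite{CLZ}.
Multiplication does create new bases, and we replace each of them by a signed average of nearby grid points.
We use two disjoint grids so that~\eqref{eq:conv} always applies.

\begin{lemma}\label{lem:round}
Let $k\ge3$ be odd.
There are sets $\Gamma_0,\Gamma_1\subset(-1,1)$, each of $O(k\log\tau)$ rationals of bit length $O(\log(k\tau))$, with the following properties.
\begin{itemize}
\item[(a)] $|\mu-\nu|\ge1/(24k\tau)$ for all $\mu\in\Gamma_0$ and $\nu\in\Gamma_1$.
\item[(b)] Given $o\in\{0,1\}$ and a rational $\lambda$ with $|\lambda|\le1-1/\tau$, one can find in polynomial time $k$ points $\mu_j\in\Gamma_o$ and rational weights $\rho_j$ such that $\sum_j|\rho_j|\le k^2$ and
\[
\Big|\lambda^g-\sum_j\rho_j\mu_j^g\Big|\le3^{-k}\qquad\text{for all integers }g\ge0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
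Let $\Gamma_o$ consist of all numbers $\mu=(j+o/3)h$ with $0<1-|\mu|<10kh$, where $j\in\mathbb{Z}$ and $h$ is a power of two with $1/(8k\tau)<h\le1/(4k)$.
There are $O(\log\tau)$ values of $h$, and each gives $O(k)$ points.

(a) If $\mu=jh$ and $\nu=(j'+1/3)h'$, then $3(\mu-\nu)/\min(h,h')$ is an integer that is not divisible by $3$.
Hence $|\mu-\nu|\ge\min(h,h')/3$.

(b) Write $k=2a+1$ and $\delta=1-|\lambda|$.
Let $h$ be the largest power of two with $h\le\delta/(4k)$, so that $\delta<8kh$.
Choose $\mu_0\in(\mathbb{Z}+o/3)h$ with $\mu_0\le\lambda<\mu_0+h$, and put $\mu_j=\mu_0+jh$ for $|j|\le a$.
All these points are within $kh\le\delta/4$ of $\lambda$, so they belong to $\Gamma_o$.

With $z=(\lambda-\mu_0)/h\in[0,1)$, take the Lagrange weights $\rho_j=\prod_{i\ne j}(z-i)/(j-i)$.
In absolute value, the numerator is at most $a!\,(a+1)!$ and the denominator is $(a+j)!\,(a-j)!\ge(a!)^2$.
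Thus $|\rho_j|\le a+1\le k$.

The interpolation of $\xi\mapsto\xi^g$ is exact if $g<k$.
Otherwise, by the Lagrange remainder formula, there is a $\xi$ within $\delta/4$ of $\lambda$ such that the error is at most
\[
\binom gk|\xi|^{g-k}(\delta/4)^k\le3^{-k}\binom gk|\xi|^{g-k}(1-|\xi|)^k\le3^{-k}.
\]
The first inequality uses $1-|\xi|\ge3\delta/4$, and the second bounds a binomial probability by $1$.
\end{proof}

An \emph{exponential sum} is an expression $f(g)=\sum c\prod_i\lambda_i^{g_i}$ with all bases in $[-1,1]$.
Let $\|f\|$ be the sum of the absolute values of its coefficients, so that $|f(g)|\le\|f\|$.
Suppose that all bases have absolute value at most $1-1/\tau$.
To \emph{round} $f$, apply Lemma~\ref{lem:round}(b) to every $\lambda_i^{g_i}$ with $o=i\bmod2$, expand, and merge like terms.
This multiplies $\|f\|$ by at most $k^{2R}$.
It changes each value by at most $((1+3^{-k})^R-1)\|f\|\le2^R3^{-k}\|f\|$.

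\subsection{The Full Algorithm}\label{sec:full}

Let $\theta=1-1/\tau$, and let $s_y$ be the number of nodes in the subtree of $y$.
For a non-void pair, define the \emph{normalized table}
\[
J_y(P;g)=F_y(P;g)\prod_i\big(\theta^{\,s_y-1}/\Lambda_i\big)^{g_i}.
\]
The powers of $\theta$ keep the bases away from $\pm1$, and they cost little because $\theta^\tau\ge1/4$.

To \emph{adjust} the normalized table of a child of $y$ on a pattern $P'$, multiply it by $\prod_j(\theta\kappa_j)^{g_j}$.
Here $\kappa_j=1$ if $y$ is an extension or a multiplication.
If $y$ is a summation, then $\kappa_j=\Lambda'_j/\Lambda_i\le1$, where $\Lambda'_j$ is the child's dominant base and $i$ is the gap of the restricted pattern that contains gap $j$.
Since $s_y-1$ is the total size of the children's subtrees, applying the operation at $y$ to the adjusted tables of the children gives exactly $J_y$.
Algorithm~\ref{alg:main} follows this recursion with one rounding per child.

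\begin{algorithm}[t]
\caption{Leading-Digits (expression tree, $\tau$, $k$)}\label{alg:main}
Find the void pairs and the dominant bases; output $0$ if the root is void\;
At each leaf $y$, let $\tilde J_y=J_y$, written as an exponential sum on each non-void pattern\;
\ForEach{internal node $y$, from the leaves up, and each non-void pattern $P$}{
 Adjust and then round the children's sums on the non-void patterns that $P$ requires\;
 Apply the operation at $y$, using~\eqref{eq:conv} for convolutions, and merge like terms\;
 Truncate the coefficients toward zero to enough binary places that their total change is at most $3^{-k}$, and call the result $\tilde J_y(P;\cdot)$\;
}
Output $\tilde Z(t)=(\Lambda\theta^{1-N})^t\,\tilde J_{\mathrm{root}}(t)$\;
\end{algorithm}

The algorithm is well defined.
After an adjustment, all bases have absolute value at most $\theta$, so they can be rounded.
After rounding, adjacent gaps have bases in different grids, so~\eqref{eq:conv} applies.
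All three operations keep the bases in $[-1,1]$.

\begin{lemma}\label{lem:error}
Let $K=2^{B+8}AR\,\tau k^{4R}$.
For every non-void pair $(y,P)$ and every $g$,
\[
|J_y(P;g)|\le K^{s_y},\qquad\|\tilde J_y(P;\cdot)\|\le K^{s_y},\qquad|J_y(P;g)-\tilde J_y(P;g)|\le3^{-k}K^{s_y}.
\]
\end{lemma}

\begin{proof}
We say that a function and its approximation are \emph{$U$-good} if the three inequalities hold with $U$ in place of $K^{s_y}$.
Leaves are exact and $2^{B+1}$-good.
Adjustment preserves $U$-goodness.
Rounding the approximation turns a $U$-good pair into a $k^{2R}U$-good pair, because $1+2^R\le k^{2R}$.

An extension preserves $U$-goodness.
The product of a $U_1$-good and a $U_2$-good pair is $2U_1U_2$-good, because the norm is submultiplicative and
\[
|f_1f_2-\tilde f_1\tilde f_2|\le|f_1|\,|f_2-\tilde f_2|+|\tilde f_2|\,|f_1-\tilde f_1| .
\]
A convolution adds fewer than $\tau$ values, so it multiplies the bounds on the value and on the error by at most $\tau$.
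By~\eqref{eq:conv} and Lemma~\ref{lem:round}(a), it multiplies the norm by at most $48k\tau$.
A summation has at most $2AR$ contributions, so it turns $U$-good pairs into a $96ARk\tau U$-good pair.

By induction, the pair at $y$ is therefore $U$-good before truncation, with
\[
U=\max\{2k^{4R},\,96AR\,\tau k^{2R+1}\}\cdot K^{s_y-1}\le K^{s_y}/2 .
\]
Truncation does not increase the norm, and it adds at most $3^{-k}$ to the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\tau\le2n$, evaluate the expression tree exactly by listing all table entries.
This takes time $L^{O(w)}$.
Otherwise let $k\ge3$ be the least odd integer with
\[
3^k\ge2^{b+2}\big(4K\cdot2^{B(|W|+1)}\big)^N ,
\]
and run Algorithm~\ref{alg:main}.
Since $\log K=O(B+\log(AR\tau)+R\log k)$ and $R\le2n+1$, we have $k\le\poly(L,b,\log\tau)$.
For $2n<t\le\tau$, Lemmas~\ref{lem:error} and~\ref{lem:lower} give
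\[
|Z(t)-\tilde Z(t)|\le\Lambda^t\,4^N\,3^{-k}K^N\le2^{-b-2}Z(t).
\]
Together with Lemma~\ref{lem:product}, this proves~\eqref{eq:closed}.
Every base of $\tilde J_{\mathrm{root}}$ is a grid point or a product of two grid points, so $M=O(k^2\log^2\tau)$.

\smallskip\noindent\textbf{Time Complexity:}
Each table has $(AR)^{O(R)}$ patterns, and each stored sum has $(k\log\tau)^{O(R)}$ terms.
Rounding expands a term into at most $k^R$ terms.
A dominant base is a product of at most $N$ input constants.
The stored coefficients are bounded by $K^N$ and truncated to polynomially many places.
Hence all stored numbers have polynomial bit length, and each iteration, in exact rational arithmetic, takes $(L+b+\log\tau)^{O(w)}$ bit operations.

It remains to evaluate $\tilde Z(\tau)$.
By Lemma~\ref{lem:lower}, $J_{\mathrm{root}}(\tau)\ge4^{-N}2^{-NB(|W|+1)}$.
All bases of $\tilde J_{\mathrm{root}}$ lie in $[-1,1]$, so repeated squaring with polynomially many binary places gives $\tilde J_{\mathrm{root}}(\tau)$ with relative error $2^{-b-3}$.
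Repeated squaring with a mantissa of $b+O(\log\tau)$ bits gives $(\Lambda\theta^{1-N})^\tau$ with the same relative error.
Their product is the required output.
\end{proof}

\section{Consequences and Limits}\label{sec:cons}

For additive error, the restriction to probabilities below $1$ can be dropped.

\begin{corollary}\label{cor:spread}
In all four models, with arbitrary rational probabilities, $\sigma_\tau(S)$ can be computed deterministically to additive error $2^{-b}$ in time $(L+b+\log\tau)^{O(w)}$.
In particular, the time is polynomial on in-arborescences.
\end{corollary}

\begin{proof}
Replace each meeting or login probability that equals $1$ by $1-\eta$, where $\eta=2^{-b-1}/(n(n+|E|))$.
Each affected geometric delay can be coupled to keep its old value with probability $1-\eta$.
The spread therefore changes by at most $2^{-b-1}$.
Now apply Theorem~\ref{thm:main} to each event $T_v\le\tau$, with $b+O(\log(2n))$ bits, and add the results in fixed point.
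\end{proof}

\begin{corollary}\label{cor:mean}
Consider IC-M with all influence probabilities equal to $1$, and a node $z$ reachable from $S$ through edges of positive meeting probability.
Then $\mathbb{E}[T_z]$ can be computed deterministically to additive error $2^{-b}$ in time $(L+b)^{O(w)}$.
\end{corollary}

\begin{proof}
Replacing meeting probabilities equal to $1$ by $1-\eta$, with $\eta\le1/2$, changes $\mathbb{E}[T_z]$ by at most $2\eta|E|$.
So we may assume that they are all below $1$.
Let $m_0$ be the least positive one.
A union bound along one path gives $\Pr[T_z>t]\le n(1-m_0)^{\lfloor t/n\rfloor}$.
Hence $\mathbb{E}[T_z]=\sum_{t\ge0}\Pr[T_z>t]$ can be cut off, with error $2^{-b-2}$, at some $\tau$ with $\log\tau=O(L+b)$.

Compute the terms with $t\le2n$ exactly.
For the others, use~\eqref{eq:closed} with $b+O(\log\tau)$ bits.
This leaves $M$ geometric series.
Since $|\lambda_j|^\tau\le4^N$, each can be summed by repeated doubling with polynomially many binary places.
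\end{proof}

Known hardness results show that the role of treewidth in Corollary~\ref{cor:spread} cannot be avoided.

\begin{theorem}\label{thm:limits}
Consider computing $\sigma_\tau(S)$ under IC-M to additive error $2^{-b}$, with $b$ in unary.
This problem is \#P-hard on every minor-closed class of underlying graphs that has unbounded treewidth.
Unless $\mathrm{FPT}=\mathrm{W}[1]$, it has no deterministic algorithm with running time $f(w)\cdot\poly(L,b,\log\tau)$.
\end{theorem}

\begin{proof}
Let all meeting probabilities be $1$.
Attaching a new leaf to $z$ by an edge of influence probability $1$ increases $\sigma_{\tau+1}(S)$ by exactly $\Pr[T_z\le\tau]$.
So this probability is a difference of two spreads.

A minor-closed class of unbounded treewidth contains all planar graphs~\cite{RS}, and two-terminal reliability is \#P-hard on planar directed graphs~\cite{Provan}.
For $\tau=n$, the reliability is $\Pr[T_z\le\tau]$.
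It has a known denominator of polynomial length, so polynomially many digits determine it.

For the second claim, take an undirected graph with $e$ edges and terminals $s,z$.
Let $c$ be the least number of edges that meet all $s$--$z$ paths of length at most $\tau$.
Computing $c$ is W[1]-hard when parameterized by pathwidth~\cite{DK}.
Replace each edge by two opposite edges of influence probability $1-\eta$, where $\eta=4^{-e}$, and let $S=\{s\}$.
A cascade tries at most one edge of each pair, so the pair may share a single coin.
Therefore $\eta^c\le\Pr[T_z>\tau]\le2^e\eta^c$, and $O(e^2)$ digits determine $c$.
\end{proof}

\section{Conclusion and Discussions}\label{sec:discuss}

We have shown that, on graphs of bounded treewidth, a deadline written in binary adds only a polynomial cost to computing influence to polynomially many digits.
Exact arithmetic is hard, in the senses of Theorem~\ref{thm:hard}, already on trees of depth two.
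Geometric waiting times are important for the positive result.
If the $i$-th edge of a chain had delay $1$ or $1+a_i$ with equal probability, then $O(n)$ digits of the arrival probability would count the solutions of a knapsack constraint.

Several questions remain.
Our relative error bound excludes meeting or login probabilities equal to $1$, because a delay of exactly one step imposes constraints that a pattern does not record.
For algorithms that divide, Theorem~\ref{thm:hard}(c) gives hardness within the unit-cost model, whose power is discussed in~\cite{ABKM}; we do not derive a collapse of the polynomial hierarchy in that case.
Finally, we have neither optimized the exponents nor implemented the algorithm.
It would be useful to know whether in-arborescences of small depth admit a running time nearly linear in $n$.

\appendix
\section*{Appendix}
\section{Exact Algorithms with Division}\label{sec:division}

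We use the following fact twice.
Let $f\ne0$ be a polynomial with Gaussian integer coefficients whose absolute values sum to at most $U$.
Then $f$ has no root in $(0,1/U]$, because its lowest nonzero term exceeds the sum of all the others in absolute value there.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(c)]
Given a Subset Sum instance, let $\tau=H+1$.
Precede the assumed algorithm by the computation of $x_i=\xi^{a_i}$ and $y=\xi^c$ through repeated squaring.
This gives a unit-cost algorithm that computes $\Psi(\xi)$ for every $\xi\in(0,1)$ in at most $T$ steps, where $T$ is polynomial in the length of the instance.

Along any computation path, represent each register as a quotient of two integer polynomials in $\xi$, without cancellation.
By induction, after $j$ operations these polynomials have degree at most $2^j$, and the absolute values of their coefficients sum to at most $2^{2^j-1}$.
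Compute $\xi_0=2^{-2^T}$ by $T$ squarings, run the algorithm on $\xi_0$, and record its operations.
By the fact above, each of these polynomials has constant sign on $(0,\xi_0]$, so the whole interval follows the recorded path.
We thus obtain division-free straight-line programs of length $O(T)$ for polynomials $f_1$ and $f_2\ne0$ with $f_1=\Psi f_2$ on an interval.
This identity therefore holds on all of $\mathbb{C}$.

Let $\zeta=e^{2\pi i/\tau}$, and let $\beta$ be a precision to be fixed below.
Compute $\zeta'\in2^{-\beta}\mathbb{Z}[i]$ with $|\zeta'-\zeta|\le2^{-\beta}$.
The polynomial $2^{\beta2^T}f_2(\zeta'+X)$ is nonzero and has Gaussian integer coefficients.
Their absolute values sum to at most $2^{\beta2^T}\cdot2^{2^T}\cdot3^{2^T}\le2^{(\beta+3)2^T}$.
Hence $f_2$ does not vanish at
\[
\xi_1=\zeta'+2^{-(\beta+3)2^T},
\]
which we obtain with $O(\beta+T)$ further operations.
Using pairs of real registers for complex numbers, we compute $\Psi(\xi_1)=f_1(\xi_1)/f_2(\xi_1)$.

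By~\eqref{eq:phi}, $\Psi$ has degree less than $\tau^2$, and the absolute values of its coefficients sum to at most $r+4+2\tau$.
We have $|\xi_1-\zeta|\le2^{1-\beta}$.
If this is at most $\tau^{-2}$, then bounding the derivative of $\Psi$ gives
\[
|\Psi(\xi_1)-\Psi(\zeta)|\le3\tau^2(r+4+2\tau)\,2^{1-\beta}.
\]
By Lemma~\ref{lem:filter}, $C=2^r(r-\Psi(\zeta))/(\tau(\zeta^{-c}-1))$.
The denominator has absolute value at least $2\tau\sin(\pi/\tau)\ge4$, and it can be approximated to any polynomial number of digits.
So some $\beta=O(r+\log\tau)$ yields $C$ to within $1/4$.
Finally, a binary search with $O(r)$ sign tests recovers the integer $C$.
\end{proof}

\end{document}
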